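# Modeling switching distributions: the average run versus the shortest run

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of $M$ independent symbols over an alphabet of size $D$ is made of *runs*, each drawn from a single distribution. The learner is not told where the runs begin. It has to find which distributions were used and how much of the sequence each one generated, and its error is measured by the earth mover's distance. We ask how small this error can be made when the run length $L\ge D$ stays fixed and $M$ grows, and whether it matters if $L$ refers to the shortest run or to the average run.

We determine both errors up to absolute constants. If every run has length at least $L$, the error is $\Theta(D/L)$. If the average run has length at least $L$, it is $\Theta\big(D/\sqrt{L(D+\ln L)}\big)$, although it returns to $\Theta(D/L)$ when the boundaries are marked. We also determine how the first bound turns into the second as a small fraction of short runs is admitted.

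## 1 Introduction

Freund and Ron [4] introduced the *switching distributions* problem as a version of learning hidden Markov models in which the state changes rarely but otherwise arbitrarily. They divided it into two tasks. *Segmentation* is to say which distribution generated each position, and *modeling* is to estimate the distributions themselves. They used two parameters to express that changes are rare: the number of runs $K$, and the length of the shortest run. Their algorithms model a sequence by segmenting it, and need run lengths that grow with the sequence length $M$. They left open the case of a fixed switching rate $K/M$.

At a fixed rate, accurate segmentation is impossible in general. Modeling may do better, because it can pool the evidence of arbitrarily many runs. We ask what error remains after all this pooling, and whether the two ways of saying that changes are rare lead to the same answer.

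One might expect that they do. When the boundaries are marked, a run of length $\ell$ contributes an error of order $D/\ell$ at each of its $\ell$ positions, so only the average length matters. We show that hidden boundaries change this. For a binary alphabet, accuracy $\eta$ requires a shortest run of order $1/\eta$, but an average run of order $1/(\eta^2\ln(1/\eta))$. Very few short runs suffice to cause the gap. If a fraction $L^{-100}$ of the positions may lie in runs shorter than $L$, the error is already of order $1/\sqrt{L\ln L}$ rather than $1/L$.

The closest earlier results assume that the runs are marked and of equal length $L$. For $D=2$, Tian, Kong and Valiant [14] showed that the error is $\Theta(1/L)$ given exponentially many runs. Vinayak, Kong, Valiant and Kakade [15] showed that it is $\Theta(1/\sqrt{L\ln K})$ when $L$ lies between $\ln K$ and a small power of $K$. Li, Rabani, Schulman and Swamy [9] studied larger alphabets.

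For hidden boundaries, Kozdoba and Mannor [7] considered $N$ distributions and runs of length at least $L$. They showed that a maximum likelihood hidden Markov model matches a generalized second moment of the source to within $O(\sqrt{\log(NL)/L})$. Hao, Niu and Xiao [5] found exactly unbiased quadratic estimators of a noise variance under a minimum run length. We recover the whole collection of distributions and obtain the marked rates of [14, 15] without the marks. We know of no earlier tight bound on the limiting error when only the switching rate is restricted.

Our algorithms estimate the averages of smooth functions of the unknown distributions. For the average run, we evaluate such a function at a window's empirical distribution plus *imaginary* noise built from differences of adjacent symbols. Cancelling real noise by imaginary noise is an idea of Stefanski [12] and of Stefanski, Novick and Devanarayan [13] for Gaussian data. What we need, and prove, is that our version remains stable on windows with any number of switches. For the shortest run, we combine the windows on the two sides of a position so that the result is unbiased whenever one of them lies in that position's run.

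The lower bounds combine moment matching, as in [1, 15], with the standard argument for contaminated samples [2], which Qiao and Valiant [10] used for batches. Here the contamination is supplied by short runs.

Section 2 defines the problem, Section 3 gives the common form of the algorithms, and Section 4 states the results. Section 5 collects some classical inequalities. Sections 6 and 7 prove the upper bounds, and Section 8 proves the lower bounds.

## 2 Description of the Problem

Let $\Sigma=\{1,\ldots,D\}$ with $D\ge2$, and let $\mathcal X\subset\mathbb R^D$ be the set of probability vectors over $\Sigma$. A *target* is a sequence $x_1,\ldots,x_M\in\mathcal X$. In the notation of [4], $x_i=\vec p_{\eta(i)}$. A *run* is a maximal interval on which $x_i$ is constant, and a *switch* is a pair of adjacent positions in different runs. The number $N$ of different vectors in the target is unrestricted unless we say otherwise.

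The learner receives $S=\sigma_1\ldots\sigma_M$, where the $\sigma_i$ are independent and $\sigma_i$ has distribution $x_i$. We write $Y_i\in\mathcal X$ for the unit vector of $\sigma_i$, so that $EY_i=x_i$. The learner's goal is to estimate the *profile*
$$\mu=\frac1M\sum_{i=1}^M\delta_{x_i},$$
which records the distributions and the fraction of the sequence generated by each.

A hypothesis is a probability measure $\hat\mu$ on $\mathcal X$. Its error is the earth mover's distance $W(\hat\mu,\mu)$, the least value of $E\|X-X'\|_1$ over all couplings of $X\sim\hat\mu$ and $X'\sim\mu$. This is always at most 2. If $\hat\mu$ is the profile of $\hat x_1,\ldots,\hat x_M$, then $W(\hat\mu,\mu)$ is the error
$$err_1=\frac1M\sum_i\|\hat x_i-x_i\|_1$$
of [4], minimized over all reorderings of the $\hat x_i$.

Let $\mathcal F$ be the set of functions $f:\mathbb R^D\to[-1,1]$ that are 1-Lipschitz for $\|\cdot\|_1$ and $2\pi$-periodic in each coordinate. Writing $\mu(f)=\int f\,d\mu$, we have
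$$W(\hat\mu,\mu)=\sup_{f\in\mathcal F}|\hat\mu(f)-\mu(f)|.\tag{1}$$
This is Kantorovich duality. The restriction to $\mathcal F$ loses nothing, because $\mathcal X$ has diameter 2 and embeds isometrically in the torus, to which Lipschitz functions extend.

We consider two classes of targets.

- $\mathcal A(L)$ contains the targets with at most $M/L$ runs, that is, with average run length at least $L$.
- $\mathcal S(L,\epsilon)$ contains the targets in which at most $\epsilon M$ positions lie in runs shorter than $L$. In $\mathcal S(L,0)$ the shortest run has length at least $L$.

A target in $\mathcal S(L,\epsilon)$ has at most $M/L+\epsilon M$ runs, so
$$\mathcal S(L,\epsilon)\subseteq\mathcal A(L/2)\qquad\text{for }\epsilon\le1/L.\tag{2}$$

For a class $\mathcal C$, let $R(\mathcal C)$ be the infimum, over all possibly randomized algorithms, of the largest expected error on a target in $\mathcal C$. We define $R^{\rm mark}(\mathcal A(L))$ in the same way for a learner that also receives *marks*: a partition of the positions into at most $M/L$ intervals, on each of which the target is constant.

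All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 3 The general algorithm

By (1), it is enough to estimate $\mu(f)$ for all $f\in\mathcal F$ at once. Figure 1 describes the resulting algorithm. Its first two steps depend on the class of targets and are specified in Sections 6 and 7.

> **General algorithm for learning the profile**
>
> **Input:** The sequence $S$ and the parameters of the class.
>
> 1. **Approximation:** Associate with each $f\in\mathcal F$ a trigonometric or algebraic polynomial that is close to $f$ on $\mathcal X$.
> 2. **Estimation:** From short windows of $S$, compute an estimate $\hat F(f)$ of the average of this polynomial over the target.
> 3. **Output** a probability measure $\hat\mu$ on $\mathcal X$ that minimizes $\sup_{f\in\mathcal F}|\hat F(f)-\hat\mu(f)|$.

Figure 1: The general algorithm.

The minimum exists because the objective is lower semicontinuous on a compact set. Since $\mu$ is a candidate in step 3,
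$$W(\hat\mu,\mu)\le2\sup_{f\in\mathcal F}|\hat F(f)-\mu(f)|.\tag{3}$$
Our concern is the error that can be attained, and we make no claims about running time.

## 4 Summary of Results

The first theorem gives the error at a fixed switching rate $1/L$.

**Theorem 1 (Main Theorem for the average run)** *For all integers $2\le D\le L$ and $M\ge L^{10D}$,*
$$R(\mathcal A(L))=\Theta\left(\frac{D}{\sqrt{L\,(D+\ln L)}}\right).$$

The right side does not depend on $M$, so no amount of data removes this error. By comparison, every algorithm has $err_1=\Omega(\sqrt{D/L})$ (Lemma 17). Modeling is therefore more accurate than segmentation when $D$ is much smaller than $\ln L$.

The second theorem covers a guarantee on the shortest run, possibly with a few exceptions. We take $\ln(1/0)=\infty$.

**Theorem 2 (Main Theorem for the shortest run)** *For all integers $2\le D\le L$ and $M\ge L^{10D}$, and all $0\le\epsilon\le1/L$,*
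$$R(\mathcal S(L,\epsilon))=\Theta\left(\frac{D}{\sqrt{L\Lambda}}\right),\qquad\text{where}\quad\Lambda=\min\Big\{L,\ \ln M,\ D+\ln\frac1\epsilon\Big\}.$$

For $D=2$ and $\epsilon=0$ these are the rates of [14, 15], and what is new in that case is that they need no marks. For fixed $D$, the theorem also says that an error of order $1/L$ requires $\epsilon$ to be exponentially small in $L$.

The third theorem is a benchmark, proved by the method of [14]. It shows that the loss in Theorem 1 is due to the boundaries being hidden.

**Theorem 3 (Marked boundaries)** *For all integers $2\le D\le L$, and all $M$ that are sufficiently large in terms of $D$ and $L$,*
$$R^{\rm mark}(\mathcal A(L))=\Theta(D/L).$$

Finally, the loss does not require many distributions.

**Theorem 4 (Few distributions)** *Let $D=2$, $4\le N\le L$ and $M\ge32L$. Every algorithm has expected error*
$$\Omega\Big(N^{-1/2}\,L^{-\frac12-\frac1{2N-5}}\Big)$$
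*on some target in $\mathcal A(L)$ that uses at most $N$ distributions.*

Thus four distributions force an error of $\Omega(L^{-5/6})$, and $O(\ln L)$ distributions force the full binary bound of Theorem 1.

## 5 Useful Inequalities

A trigonometric polynomial on $\mathbb R^D$ has *order* $\omega$ if its degree in each variable is at most $\omega$. We write $\|h\|$ for the supremum of $|h|$ on $\mathbb R^D$. The first two lemmas follow by applying classical one-variable results [3] to each coordinate.

**Lemma 5 (Jackson's inequality)** *For $f\in\mathcal F$ and an integer $\omega\ge1$, there is a real trigonometric polynomial $J_\omega f$ of order $\omega$ with $\|J_\omega f\|\le1$ and $\|f-J_\omega f\|\le5D/\omega$.*

Here one convolves each coordinate with the Fejér–Korovkin kernel, a probability density whose first absolute moment is at most $\pi\sin\frac{\pi}{2(\omega+2)}<5/\omega$.

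**Lemma 6 (Bernstein's inequality)** *If $h$ has order $\omega$, then for every $z\in\mathbb C^D$ and every multi-index $\alpha$,*
$$|\partial^\alpha h(z)|\le\omega^{|\alpha|}\,\|h\|\,e^{\omega\|\operatorname{Im}z\|_1}.$$

The third lemma is Hoeffding's inequality, applied to each of the $2^D$ sums $\langle\theta,V\rangle$ with $\theta\in\{-1,1\}^D$.

**Lemma 7** *Let $V$ be a sum of at most $n$ independent random vectors in $\mathbb R^D$, each with mean zero and $L_1$ norm at most $b$. For $\lambda,\rho>0$,*
$$Ee^{\lambda\|V\|_1}\le2^De^{n\lambda^2b^2/2},\qquad Pr[\|V\|_1\ge\rho]\le2^De^{-\rho^2/(2nb^2)}.$$

## 6 The Case of the Average Run

In this section we prove the upper bound of Theorem 1. The proof allows any real $L\ge1$ and does not use $D\le L$. Since the error is at most 2, we may assume that $L$ exceeds any fixed constant.

The main case is $D\le(\ln L)/100$, and its algorithm is given in Figure 2. It splits $f$ into frequency bands. The low bands have large amplitude, so they are estimated on short windows, which seldom contain a switch. The high bands need long windows, but their amplitude is small.

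> **Estimates for a bounded number of runs**
>
> 1. Let $\omega_j=2^j$ for $0\le j\le T$, where $\omega_T$ is the largest power of two not exceeding $\sqrt{L\ln L}/10$. Let $m_j=2\lceil L(\omega_j/\omega_T)^{5/4}\rceil$.
> 2. For each $j$, cut $S$ into $\lfloor M/m_j\rfloor$ windows of length $m=m_j$, ignoring the remainder. For a window with vectors $Y_1,\ldots,Y_m$, draw fresh independent uniform signs $s_a\in\{-1,1\}$ and set
> $$Z=\frac1m\sum_{a=1}^{m/2}\Big(Y_{2a-1}+Y_{2a}+\mathrm i\,s_a(Y_{2a-1}-Y_{2a})\Big)\in\mathbb C^D.$$
> 3. For real $h$ of order $\omega_j$, let $\hat F_j(h)$ be the average of $\operatorname{Re}h(Z)$ over these windows.
> 4. Set $\hat F(f)=\sum_{j=0}^T\hat F_j(h_j)$, where $h_0=J_1f$ and $h_j=J_{\omega_j}f-J_{\omega_{j-1}}f$ for $j\ge1$.

Figure 2: The estimates for $\mathcal A(L)$ when $D\le(\ln L)/100$.

We first bound the bias in one window. The important point is that the number of switches enters linearly and does not appear in the exponent.

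**Lemma 8 (Bias in one window)** *Let $h$ have order $\omega$, where $1\le\omega\le m/12$. If a window of even length $m$ contains $\kappa$ switches and has average distribution $\bar x$, then*
$$|Eh(Z)-h(\bar x)|=O\left(2^De^{\omega^2/m}\,\|h\|\,\frac{\omega^3+\kappa\omega^2}{m^2}\right).$$

**Proof:** Write $Z=\bar x+\sum_a\zeta_a$. If the $a$th pair has vectors $Y,Y'$ and distributions $x,x'$, then
$$\zeta_a=\frac1m\Big((Y+Y'-x-x')+\mathrm i\,s_a(Y-Y')\Big).$$
These vectors are independent, have mean zero, and satisfy $\|\zeta_a\|_1\le6/m$. In their second moments, taken without complex conjugation, the sign removes the cross terms and the covariances cancel:
$$E\zeta_a\zeta_a^{\top}=\frac{\operatorname{Cov}Y+\operatorname{Cov}Y'-E(Y-Y')(Y-Y')^{\top}}{m^2}=-\frac{(x-x')(x-x')^{\top}}{m^2}.\tag{4}$$
This is zero for all but at most $\kappa$ of the pairs.

We add the $\zeta_a$ one at a time. Let $w=\bar x+\sum_{b<a}\zeta_b$, and expand
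$$h(w+t\zeta_a)=\sum_{n\ge0}g_nt^n.$$
Put $\rho=m/(6\omega)\ge2$. By Lemma 6, on $|t|\le\rho$ this function is bounded by $B=e\,\|h\|\,e^{\omega\|\operatorname{Im}w\|_1}$. Cauchy's estimate gives $|g_n|\le B\rho^{-n}$.

Given $w$, the coefficient $g_1$ is linear in $\zeta_a$ and has mean zero. The coefficient $g_2$ is a quadratic form in $\zeta_a$, and by (4) it has mean zero when $x=x'$. Summing the remaining coefficients,
$$|Eh(w+\zeta_a)-Eh(w)|\le\begin{cases}2\rho^{-3}\,EB&\text{if }x=x',\\ 2\rho^{-2}\,EB&\text{otherwise.}\end{cases}$$

Because of the random signs, $\operatorname{Im}w$ is a sum of at most $m/2$ independent vectors of mean zero and norm at most $2/m$, whatever the target is. Lemma 7 gives $EB\le e\,\|h\|\,2^De^{\omega^2/m}$. The total change is at most $2(\frac m2\rho^{-3}+\kappa\rho^{-2})$ times this bound. ■

Next we bound the error in one frequency band.

**Lemma 9 (Error in one band)** *Suppose that $D\le(\ln L)/100$, $M\ge L^{10D}$, and the target is in $\mathcal A(L)$. For $0\le j\le T$,*
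$$E\sup_h|\hat F_j(h)-\mu(h)|=O\big(\omega_jL^{-3/5}+m_j/L\big),$$
*where $h$ ranges over the real trigonometric polynomials of order $\omega_j$ with $\|h\|\le1$.*

**Proof:** Write $\omega=\omega_j$ and $m=m_j$. Since $\omega_T^{5/4}\le L^{2/3}$, the choices in Figure 2 give
$$m\le4L(\omega/\omega_T)^{5/4},\qquad\frac\omega m\le L^{-1/3},\qquad\frac{\omega^2}m\le\frac{\ln L}{200},\qquad2^De^{4\omega^2/m}\le L^{1/30}.\tag{5}$$

By Lemma 8 and (5), a window with $\kappa$ switches satisfies
$$|Eh(Z)-h(\bar x)|=O(\omega L^{-3/5}+\kappa).$$
The average of $h(x_i)$ over the window differs from $h(\bar x)$ by at most $2\kappa$, since the two agree when $\kappa=0$. There are at least $M/(2m)$ windows and at most $M/L$ switches, so the average value of $\kappa$ is at most $2m/L$. Ignoring the remainder changes $\mu(h)$ by at most $2m/M$. Hence, uniformly in $h$,
$$|E\hat F_j(h)-\mu(h)|=O(\omega L^{-3/5}+m/L).$$

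For the deviation from the mean, expand $h$ in its $(2\omega+1)^D\le L^D$ characters $e^{\mathrm i\langle\xi,z\rangle}$. Each coefficient has modulus at most 1. By Lemma 7 and (5),
$$E|e^{\mathrm i\langle\xi,Z\rangle}|^2\le Ee^{2\omega\|\operatorname{Im}Z\|_1}\le L^{1/30}.$$
The windows are independent, and there are at least $M/(8L)$ of them. Therefore
$$E\sup_h|\hat F_j(h)-E\hat F_j(h)|\le L^D\sqrt{8L^{31/30}/M}\le1/L.\qquad■$$

For larger alphabets it is enough to estimate each $x_i$ separately. We use Lepski's rule [8] for choosing a window.

**Lemma 10 (Estimating each position)** *Let $H=D+\ln L$ and $M\ge L^2$. There is an algorithm with $E\,err_1=O(\sqrt{H/L})$ on $\mathcal A(L)$.*

**Proof:** Let $q=\lfloor\log_2L\rfloor$. Cut the sequence into blocks of length $2^q$ and subdivide them dyadically. The positions left over contribute at most $2/L$ to the error. For any other position $i$ and $0\le j\le q$, let $\bar Y_j$ be the empirical distribution of the block of length $2^j$ containing $i$. Put $\rho_j=4\sqrt{H/2^j}$. The estimate is $\hat x_i=\bar Y_j$, where $j$ is the largest index such that
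$$\|\bar Y_j-\bar Y_l\|_1\le2\rho_l\qquad\text{for all }l\le j.$$

Let $j^*$ be the largest index whose block lies inside one run. By Lemma 7, for each $l\le j^*$ the inequality $\|\bar Y_l-x_i\|_1\le\rho_l$ fails with probability at most $2^De^{-2H}\le L^{-2}$. So with probability at least $1-1/L$ all these inequalities hold. Then $j^*$ passes the test, the chosen index is at least $j^*$, and $\|\hat x_i-x_i\|_1\le3\rho_{j^*}$.

If $j^*=j<q$, the block of length $2^{j+1}$ containing $i$ has a switch. This happens for at most a fraction $2^{j+1}/L$ of the positions. Hence
$$E\,err_1\le\frac4L+3\rho_q+\sum_{j<q}3\rho_j\frac{2^{j+1}}L=O\big(\sqrt{H/L}\big).\qquad■$$

**Proof of Theorem 1 (upper bound):** If $D>(\ln L)/100$, then $H\le101D$. Lemma 10 and $W\le err_1$ give an error of $O(\sqrt{H/L})=O(D/\sqrt{LH})$.

Otherwise we use Figure 2. By Lemma 5,
$$\|h_j\|\le15D/\omega_j\qquad\text{and}\qquad\Big\|f-\sum_jh_j\Big\|\le5D/\omega_T.$$
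Lemma 9 and (5) then give
$$E\sup_{f\in\mathcal F}|\hat F(f)-\mu(f)|=O\left(\frac D{\omega_T}+D(T+1)L^{-3/5}+\frac D{\omega_T}\sum_{j=0}^T\Big(\frac{\omega_j}{\omega_T}\Big)^{1/4}\right).$$
The sum is geometric and $T=O(\ln L)$, so this is $O(D/\sqrt{L\ln L})=O(D/\sqrt{LH})$. The bound follows from (3). ■

## 7 The Case of the Shortest Run

To reach an error of $D/L$ we need frequencies of order $L$, for which Lemma 8 gives no useful bound. We turn to algebraic polynomials, which have exactly unbiased estimates.

Let $\mathcal P_k$ be the set of real polynomials $P$ on $\mathbb R^D$, of total degree at most $k$, such that $|\partial^\alpha P|\le2k^{|\alpha|}$ on $\mathcal X$ for every $\alpha$.

**Lemma 11 (Approximation error)** *For $f\in\mathcal F$ and an integer $k\ge1$, there is $P_{f,k}\in\mathcal P_k$ with $|f-P_{f,k}|=O(D/k)$ on $\mathcal X$.*

**Proof:** For $k<6$ take the zero polynomial. Otherwise let $\omega=\lfloor k/6\rfloor$ and $h=J_\omega f$, and let $P$ be the Taylor polynomial of $h$ of degree $k$ at the origin.

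Fix $x\in\mathcal X$ and $\alpha$ with $n=|\alpha|\le k$. As $\|x\|_1=1$, Lemma 6 bounds the function $t\mapsto(\partial^\alpha h)(tx)$ by $\omega^ne^{e\omega}$ on $|t|\le e$. Its Taylor coefficients of order at most $k-n$ sum to $\partial^\alpha P(x)$. By Cauchy's estimate and $e\omega\le k/2$,
$$|\partial^\alpha(h-P)(x)|\le\omega^ne^{e\omega}\sum_{r>k-n}e^{-r}\le(e\omega)^ne^{e\omega-k}\le k^ne^{-k/2}.$$
Since $|\partial^\alpha h(x)|\le\omega^n$, we get $P\in\mathcal P_k$. The case $n=0$ and Lemma 5 give $|f-P|\le60D/k+e^{-k/2}$. ■

A polynomial $P$ of degree at most $m$ has a unique *polar form* $P^\flat(y_1,\ldots,y_m)$, which is symmetric, affine in each argument, and satisfies $P^\flat(y,\ldots,y)=P(y)$ [11]. If $Y_1,\ldots,Y_m$ are independent with common mean $x$, then $EP^\flat(Y_1,\ldots,Y_m)=P(x)$. The next lemma is a multivariate counterpart of the bound on Bernstein coefficients in [15].

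**Lemma 12 (Size of the polar form)** *Suppose that $P$ has degree at most $m$ and that $|\partial^\alpha P|\le Ak^{|\alpha|}$ on $\mathcal X$ for all $\alpha$. For $y_1,\ldots,y_m\in\mathcal X$,*
$$|P^\flat(y_1,\ldots,y_m)|\le A\,2^De^{240k^2/m}.$$

**Proof:** For $c\in\mathbb R^D$, let $E_n(\xi)$ be the coefficient of $t^n$ in $\prod_{j=1}^m(1+t\langle\xi,y_j-c\rangle)$. It is a homogeneous polynomial of degree $n$ in $\xi$. We have
$$P^\flat(y_1,\ldots,y_m)=\sum_{n=0}^m\frac{\big(E_n(\partial)P\big)(c)}{m(m-1)\cdots(m-n+1)},\tag{6}$$
because for fixed $c$ the right side is symmetric, is affine in each $y_j$, and reduces to Taylor's formula on the diagonal. As (6) holds for every $c$, we may take $c$ to be the average of the $y_j$.

For complex $\xi$ with $\|\xi\|_\infty\le1$, the numbers $w_j=\langle\xi,y_j-c\rangle$ then sum to zero and have modulus at most 2. The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ gives
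$$\Big|\prod_j(1+tw_j)\Big|\le e^{2m|t|^2}.$$
For $n\ge1$, Cauchy's estimate at $|t|^2=n/(4m)$ yields $|E_n(\xi)|\le(4em/n)^{n/2}$. The same bound therefore holds for each coefficient of $E_n$, and there are at most $2^{n+D-1}$ coefficients.

The denominator in (6) is at least $(m/e)^n$. So the $n$th term has modulus at most
$$A\,2^{D-1}\,2^{-n}\left(\frac{64e^3k^2}{mn}\right)^{n/2}\le A\,2^{D-1}\,2^{-n}e^{32e^2k^2/m},$$
where we used $(a/n)^{n/2}\le e^{a/(2e)}$. The last bound also holds for $n=0$. Summing over $n$ and using $32e^2<240$ completes the proof. ■

We cannot tell which windows lie inside a run. However, if position $i$ is in a long run, then the window on its left or the window on its right lies in that run. The estimate in Figure 3 is unbiased in either case. Its polynomial $I_P$ is the Kergin interpolant [6] of $P$ at the two points $u$ and $v$.

> **Estimates for long runs**
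>
> 1. Let $m=\lfloor L/2\rfloor$ and $k=\lfloor\sqrt{L\Lambda}/100\rfloor$.
> 2. For a polynomial $P$ of degree at most $k$, define
> $$I_P(u,v;y)=P(u)+\int_0^1\big\langle\nabla P\big((1-t)u+tv\big),\,y-u\big\rangle\,dt.$$
> 3. For $m<i\le M-m$, obtain $G_i(P)$ from $I_P(u,v;Y_i)$ by taking the polar form in $u$ at $Y_{i-m},\ldots,Y_{i-1}$ and the polar form in $v$ at $Y_{i+1},\ldots,Y_{i+m}$.
> 4. Let $G(P)=\frac1M\sum_iG_i(P)$, and set $\hat F(f)=G(P_{f,k})$.

Figure 3: The estimates for $\mathcal S(L,\epsilon)$.

**Lemma 13 (Estimate at one position)** *Let $1\le k\le m$ and $P\in\mathcal P_k$. If position $i$ lies in a run of length at least $L$, then $EG_i(P)=P(x_i)$. At every position,*
$$|G_i(P)|\le\Gamma,\qquad\text{where}\quad\Gamma=8k\,4^De^{480k^2/m}.$$

**Proof:** Let $x=x_i$. For all $u$ and $v$,
$$I_P(x,v;x)=P(x)\qquad\text{and}\qquad I_P(u,x;x)=P(x).\tag{7}$$
The first identity is immediate, and the second is the fundamental theorem of calculus.

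A run through $i$ that contains neither window has at most $2m-1<L$ positions. Suppose that the run contains the left window, and condition on the right window. Taking the expectation over $Y_{i-m},\ldots,Y_i$ substitutes $u=y=x$. What remains is the polar form of $v\mapsto I_P(x,v;x)$, which by (7) is the constant $P(x)$. If the run contains the right window, the same argument uses the second identity.

For the size bound, $I_P$ has degree at most $k$ in $(u,v)$. By Leibniz's rule and $\|y-u\|_1\le2$, each of its derivatives of order $n\le k$ in $(u,v)$ is bounded, for $u,v,y\in\mathcal X$, by
$$2k^n+4k^{n+1}+2nk^n\le8k\cdot k^n.$$
Apply Lemma 12 in $u$ to each $v$-derivative of $I_P$, and then apply it in $v$. ■

**Proof of Theorem 2 (upper bound):** If $\Lambda<10(D+\ln L)$, the bound follows from (2) and Section 6. Assume therefore that $\Lambda\ge10(D+\ln L)$, and use Figure 3. If $k=0$ the bound is trivial. Otherwise $1\le k\le m$, because $\Lambda\le L$.

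By Lemma 13, only the positions in short runs and the $2m$ end positions contribute to the bias. Thus for $P\in\mathcal P_k$,
$$|EG(P)-\mu(P)|\le2\Gamma(\epsilon+L/M).$$
The variables $G_i(P)$ and $G_j(P)$ are independent when $|i-j|>2m$, so the variance of $G(P)$ is at most $3L\Gamma^2/M$.

The set $\mathcal P_k$ is the unit ball of a normed space of dimension at most $(k+1)^D\le L^D$. By Auerbach's lemma, it contains a basis in which all of its elements have coordinates in $[-1,1]$. Since $G$ is linear,
$$E\sup_{P\in\mathcal P_k}|G(P)-\mu(P)|\le\Gamma\left(2\epsilon+\frac{2L}M+L^D\sqrt{\frac{3L}M}\right).\tag{8}$$

As $m\ge L/3$, we have $480k^2/m\le0.15\Lambda$, and hence
$$L\Gamma\le L^24^De^{0.15\Lambda}\le e^{0.35\Lambda}.$$
The definition of $\Lambda$ gives $\epsilon\le e^{D-\Lambda}\le e^{-0.9\Lambda}$. Since $L^{D+1}\le M^{0.15}$, both $L/M$ and $L^D\sqrt{3L/M}$ are at most $M^{-0.35}\le e^{-0.35\Lambda}$. So (8) is at most $5/L$. By Lemma 11 and (3), the expected error is $O(D/k+1/L)=O(D/\sqrt{L\Lambda})$. ■

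**Proof of Theorem 3 (upper bound):** Cut the marked intervals into at most $2M/L$ pieces, each of length at most $L$. On a piece of length $\ell$, evaluate the polar form of $P_{f,\ell}$ at the piece's $\ell$ vectors and multiply by $\ell/M$. Let $\hat F(f)$ be the sum over all pieces.

By Lemma 11, each piece contributes a bias of $O(D/M)$, so the total bias is $O(D/L)$. For a word $w$ of length at most $L$, let $n_w$ be the number of pieces that equal $w$. By Lemma 12, $\hat F(f)$ is a linear combination of the finitely many numbers $n_w/M$, with coefficients bounded in terms of $D$ and $L$. Each of these numbers has variance at most $1/M$. Thus $E\sup_f|\hat F(f)-E\hat F(f)|$ tends to zero as $M$ grows, uniformly over targets and marks, and (3) applies. ■

## 8 Lower Bounds

We construct two collections of distributions that are far apart but generate nearly the same blocks of symbols. We then use a few short runs to remove the remaining difference.

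Let $d=\lfloor D/2\rfloor$. Identify $t\in[-1,1]^d$ with the probability vector $p_t$ given by
$$p_t(2a-1)=\frac{1+t_a}{2d},\qquad p_t(2a)=\frac{1-t_a}{2d},\qquad1\le a\le d.$$
Then $\|p_t-p_{t'}\|_1=\|t-t'\|_1/d$.

Fix a block length $\ell$. For finitely supported probability measures $\nu_0,\nu_1$ on these vectors, let $Q_b$ be the law of a block obtained by drawing $p_t$ from $\nu_b$ and then drawing $\ell$ symbols from $p_t$. Let $\tau$ be the total variation distance between $Q_0$ and $Q_1$.

**Lemma 14 (Matching moments)** *If $\nu_0$ and $\nu_1$ are supported on $[-r,r]^d$, where $r\le1$, and agree on all polynomials in $t$ of degree at most $k$, then*
$$\tau^2\le\sum_{k<j\le\ell}\left(\frac{e\ell r^2}j\right)^j.$$

**Proof:** Let $g_t$ be the density of $\ell$ draws from $p_t$ with respect to the uniform distribution on $\{1,\ldots,2d\}^\ell$. Under the uniform distribution, $Eg_tg_{t'}=(1+\langle t,t'\rangle/d)^\ell$. Put $\nu=\nu_0-\nu_1$. By the Cauchy–Schwarz inequality,
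$$4\tau^2\le E\Big(\int g_t\,d\nu(t)\Big)^2=\sum_{j=0}^\ell\binom\ell j\iint\Big(\frac{\langle t,t'\rangle}d\Big)^jd\nu(t)\,d\nu(t').$$
The terms with $j\le k$ vanish. Each other term is at most $4\binom\ell jr^{2j}\le4(e\ell r^2/j)^j$. ■

**Lemma 15 (Two distant collections)** *For $D\le k\le\ell$, there are $\nu_0,\nu_1$ whose supports are at $L_1$ distance at least $D/(200\sqrt{k\ell})$ in $\mathcal X$, and for which $\tau\le2^{-k}$. If $k=\ell$, then $\tau=0$.*

**Proof:** Let $r=\sqrt{k/(16\ell)}$ and $\delta=rd/(2e^2k)$. Since $d\ge D/3$, we have $\delta\ge D/(200\sqrt{k\ell})$.

Take a maximal $\delta$-separated subset of $[-r,r]^d$ in the norm $\|\cdot\|_1/d$. The balls of radius $\delta$ around its points cover the cube, and each has volume $(2d\delta)^d/d!<(2e\delta)^d$. The number of points therefore exceeds
$$\left(\frac r{e\delta}\right)^d=\left(\frac{2ek}d\right)^d\ge\binom{k+d}d,$$
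which is the dimension of the space of polynomials of degree at most $k$.

Some nonzero signed measure on these points thus vanishes on all such polynomials. Its positive and negative parts have equal mass and disjoint supports. Normalize them to obtain $\nu_0$ and $\nu_1$. Lemma 14 gives $\tau^2\le\sum_{k<j\le\ell}4^{-j}$, which proves both claims. ■

**Lemma 16 (Hiding the difference in short runs)** *Let $M\ge16\ell$ and $0\le\epsilon\le1$. Suppose that the supports of $\nu_0$ and $\nu_1$ are at distance at least $\delta$ in $\mathcal X$, and that*
$$\tau\le\max\{\epsilon/64,\ 1/(4M)\}.$$
*Then every algorithm has expected error at least $\delta/12$ on some target in $\mathcal S(\ell,\epsilon)$. This target uses only unit vectors and points from one of the two supports.*

**Proof:** Divide the positions into $\lfloor M/\ell\rfloor-1$ blocks of length $\ell$ and one final interval, whose length is between $\ell$ and $M/8$. Assign a fixed unit vector to the final interval. For $b=0,1$ we construct a random target in $\mathcal S(\ell,\epsilon)$ such that:

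(a) at least $3/4$ of its positions use points from the support of $\nu_b$;

(b) the two resulting laws of $S$ are within total variation distance $1/4$.

If $\tau\le1/(4M)$, it suffices to draw the distribution of each block independently from $\nu_b$.

Otherwise $0<\tau\le\epsilon/64$. Write $Q_0-Q_1=\tau(U_0-U_1)$, where $U_0$ and $U_1$ are probability measures on words of length $\ell$. Generate the blocks independently, as follows.

- With probability $1/(1+\tau)$, draw the distribution of the block from $\nu_b$.
- With probability $\tau/(1+\tau)$, draw a word from $U_{1-b}$ and *spell it out*: assign to each position the unit vector of the corresponding letter.

The symbols of a block then have the law
$$\frac{Q_0+\tau U_1}{1+\tau}=\frac{Q_1+\tau U_0}{1+\tau}$$
for both values of $b$. So the two laws of $S$ are identical, however large $M$ is.

Only positions in spelled-out blocks can lie in runs shorter than $\ell$. By Markov's inequality, with probability at least $7/8$ there are at most $\epsilon M/8$ such positions. Condition on this event. The target is then in $\mathcal S(\ell,\epsilon)$ and satisfies (a). Each law of $S$ moves by at most $1/8$, which gives (b).

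To finish, let $f(x)$ be the smaller of $\delta$ and the distance from $x$ to the support of $\nu_0$. This function is 1-Lipschitz. By (a), $\mu(f)\le\delta/4$ when $b=0$, and $\mu(f)\ge3\delta/4$ when $b=1$. By (b), the test that compares $\hat\mu(f)$ with $\delta/2$ is wrong with probability at least $3/8$ for one value of $b$. Whenever it is wrong, $W(\hat\mu,\mu)\ge\delta/4$. The expected error is thus at least $3\delta/32\ge\delta/12$. ■

**Proof of Theorems 1, 2 and 3 (lower bounds):** We begin with Theorem 2, assuming only that $D\le L$ and $M\ge\max\{16L,e^D\}$. Then $D\le\Lambda\le L$. Apply Lemma 15 with $\ell=L$ and $k=\min\{L,\lceil4\Lambda\rceil\}$. The supports are at distance $\Omega(D/\sqrt{L\Lambda})$.

If $k=L$, then $\tau=0$. Otherwise $\Lambda<L$ and $\tau\le16^{-\Lambda}$. This is at most $1/(4M)$ when $\Lambda=\ln M$, and at most $\epsilon/64$ when $\Lambda=D+\ln(1/\epsilon)$. In every case Lemma 16 gives the bound.

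For Theorem 1, apply the bound just proved to $\mathcal S(2L,1/(2L))$, which by (2) is contained in $\mathcal A(L)$. For this class $\Lambda\le D+\ln(2L)\le2(D+\ln L)$.

For Theorem 3, take $k=\ell=L$, so that $\tau=0$ and the supports are at distance $\Omega(D/L)$. Use the partition in the proof of Lemma 16 as the marks. It is the same for both values of $b$, so that proof is unchanged. ■

**Proof of Theorem 4:** Here $d=1$. Let $\ell=2L$ and $q=2N-5\ge3$, and define
$$\rho=\frac{\ell^{-2/q}}{20},\qquad r=\sqrt{\frac{\rho q}{e\ell}}\le1.$$
Take equally spaced points $t_0=-r,\ldots,t_q=r$. The signed measure $\sum_j(-1)^j\binom qj\delta_{t_j}$ vanishes on all polynomials of degree less than $q$. Its normalized positive and negative parts have $N-2$ points each, and their supports are at distance
$$\frac{2r}q=\Omega\big(N^{-1/2}L^{-1/2-1/q}\big).$$
By Lemma 14,
$$\tau^2\le\frac{\rho^q}{1-\rho}\le\frac1{(64\ell)^2}.$$
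Apply Lemma 16 with $\epsilon=1/\ell$, and then (2). Together with the two unit vectors, the target uses at most $N$ distributions. ■

These lower bounds do not depend on allowing deterministic symbols. Replace every $x_i$ by its average with the uniform distribution. This preserves the runs and halves all distances, and a sample from the new target can be simulated from a sample from the old one. The bounds therefore hold, with half the constant, when every symbol always has probability at least $1/(2D)$.

Finally we prove the bound on segmentation quoted in Section 4, by Assouad's standard argument.

**Lemma 17 (Segmentation error)** *For $D\le L$ and $M\ge16L$, every algorithm has $E\,err_1=\Omega(\sqrt{D/L})$ on some target in $\mathcal S(L,0)\subseteq\mathcal A(L)$.*

**Proof:** Use the partition of Lemma 16 with $\ell=L$. Give each block an independent uniform $t\in\{-r,r\}^d$, where $r^2=d/(8L)$. If $t'$ differs from $t$ in one coordinate, then
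$$\sum_\sigma\Big(\sqrt{p_t(\sigma)}-\sqrt{p_{t'}(\sigma)}\Big)^2\le2r^2/d.$$
The corresponding laws of the block are thus within total variation distance $\sqrt{2Lr^2/d}=1/2$, and every estimate of $t_a$ has expected error at least $r/2$.

For a position $i$ in the block, put $\hat t_a=d\big(\hat x_i(2a-1)-\hat x_i(2a)\big)$. Then $\|\hat x_i-x_i\|_1\ge\frac1d\sum_a|\hat t_a-t_a|$, which has expectation at least $r/2$. The blocks cover at least $7/8$ of the positions. ■

## 9 Open Problems

For a fixed number $N$ of binary distributions, Theorems 1 and 4 place the limiting error between orders $L^{-1/2-1/(2N-5)}$ and $(L\ln L)^{-1/2}$. We have not determined the exponent.

The condition $M\ge L^{10D}$ was chosen for convenience. When $D>(\ln L)/100$, Lemma 10 attains the bound of Theorem 1 with $M=L^2$. We do not know the shortest sequence, or the least running time, that suffices in the other cases.

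Our lower bound for the average run places many switches next to each other. Such bursts are extremely unlikely in a hidden Markov model that leaves every state with probability at most $1/L$, although that model does produce short runs. It would be interesting to know whether its limiting error, with an unrestricted number of states, follows the shortest run or the average run.
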